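# Short proofs of convergence for a relaxed inertial proximal splitting algorithm for hierarchical equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short convergence analysis of the algorithm (RIPSA) of Mazgouri, Riahi and Théra. One inequality and an elementary description of the solution set yield weak ergodic convergence, strong convergence under strong monotonicity, and strong convergence under a Browder–Halpern contraction. The second result is proved under weaker assumptions than the original ones. The other two require corrections: the original weak convergence theorem is false as printed, and the hypotheses of the original contraction theorem are inconsistent. We give counterexamples and prove corrected statements.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F,G:C\times C\to\mathbb R$. We write $K=\mathbf S_F$ for the solution set of the lower-level problem

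$$\text{find } x\in C \text{ with } F(x,y)\ge0 \text{ for all } y\in C, \tag{EP}$$

and $\mathbf S$ for the solution set of the hierarchical problem

$$\text{find } x\in K \text{ with } G(x,y)\ge0 \text{ for all } y\in K. \tag{HEP}$$

**Splitting and penalization.** Passty [2] proved ergodic convergence for products of resolvents. Attouch, Czarnecki and Peypouquet [3] combined such products with penalization, and Banert and Boţ [4] allowed a general maximally monotone penalty. For (HEP), Chbani and Riahi [5] studied the corresponding scheme
$$x_{k+1}=J_{r_k}^{\lambda_kF}\circ J_{r_k}^G(x_k),$$
and Balhag et al. [6] added inertia. The closest precedent for our ergodic argument, and the shortest we know, is [4, Theorem 1]. It has no inertia, and it uses the Opial–Passty lemma and the maximal monotonicity of a sum of operators.

**Strong convergence.** Contraction terms go back to Browder, Halpern [7] and Moudafi [8]. For the related Tikhonov dynamics, Cominetti, Peypouquet and Sorin [9] proved strong convergence when the regularization parameter vanishes, is nonintegrable and has bounded variation. Qu, Staudigl and Peypouquet [10] recently treated a forward–backward penalty scheme by following a central path, under an interiority assumption.

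**The relaxed inertial scheme.** Mazgouri, Riahi and Théra [1] introduced
$$x_{k+1}=\alpha_kx_k+\beta_kJ_{r_k}^{\lambda_kF}\circ J_{r_k}^G\big((1-\gamma_k)x_k+\gamma_kx_{k-1}\big)+\mu_kg(x_k)$$
and stated three convergence theorems. We use only the fact that the inertial point is a convex combination, which removes their velocity estimates and auxiliary parameters. A projection argument replaces maximality of the sum, and convergence of the distances $\|x_k-x\|$ is not needed. Beyond basic Hilbert space facts, the proofs quote only the existence of resolvents and the subdifferential sum rule.

**Main contributions.**

- Sections 2 and 3 prove the three lemmas that we use.
- Section 4 proves the ergodic assertion of [1, Theorem 1] with the geometric condition imposed on $K$, as it is in [1, (1)] and in the proof given there. The printed condition, imposed only on $\mathbf S$, suffices if $\liminf\lambda_kr_k>0$.
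- Section 5.1 proves [1, Theorem 2] in full, under weaker assumptions.
- Section 5.2 obtains the intended conclusion of [1, Theorem 3] under different parameter conditions. The printed ones cannot be met: they require $\lim\alpha_k<1$ and $\beta_k,\mu_k\to0$, although $\alpha_k+\beta_k+\mu_k=1$.
- Section 6 shows that **[1, Theorem 1] cannot be proved as printed**. Its non-ergodic assertion is false, and its ergodic assertion fails if the geometric condition is imposed only on $\mathbf S$.

## 2 Preliminaries

### 2.1 Basic definitions

For a nonempty closed convex set $D$, let $\Pi_D$, $\mathcal N_D$, $\sigma_D$ and $\iota_D$ denote its projection, normal cone, support function and indicator function. For $x\in C$, let $G_x$ be $G(x,\cdot)$ extended by $+\infty$ outside $C$, and set
$$A^G(x)=\{v\in\mathcal H: G(x,y)\ge\langle v,y-x\rangle\ \text{ for all } y\in C\}.$$
When $G(x,x)=0$, this is $\partial G_x(x)$. We call $(x,v,p)$ a *test triple* if
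$$x\in K,\qquad v\in A^G(x),\qquad p\in\mathcal N_K(x),$$
and we then always write $w=v+p$.

### 2.2 Basic assumptions on bifunctions

We assume throughout that $\mathbf S\neq\emptyset$ and that the following hold.

- **(H1)** Each $B\in\{F,G\}$ vanishes on the diagonal, is convex and lower semicontinuous in its second variable, is monotone ($B(x,y)+B(y,x)\le0$), and is upper hemicontinuous ($\limsup_{t\downarrow0}B(x+t(z-x),y)\le B(x,y)$).
- **(H2)** $A^G(x)\ne\emptyset$ for every $x\in C$.
- **(H3)** $\mathbb R_+(C-K)$ is a closed linear subspace.

Upper hemicontinuity is discussed in Remark 1. We fix $\rho\ge0$, possibly zero, such that $G(x,y)+G(y,x)\le-\frac\rho2\|x-y\|^2$ on $C\times C$.

Under (H1), for every $u\in\mathcal H$ and $r>0$ there is a unique $z=J_r^B(u)\in C$ with
$$rB(z,y)+\langle y-z,z-u\rangle\ge0\quad\text{for all }y\in C; \tag{1}$$
see [11]. Equivalently,
$$\|z-y\|^2+\|z-u\|^2\le\|u-y\|^2+2rB(z,y)\quad\text{for all }y\in C. \tag{2}$$
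This gives the usual dual description
$$K=\{x\in C: F(y,x)\le0\ \text{ for all }y\in C\}. \tag{3}$$
Indeed, "$\subset$" is monotonicity. If $x$ lies in the right-hand set and $z=J_1^F(x)$, then (1) gives $\|z-x\|^2\le F(z,x)\le0$. Thus $z=x$, and (1) says that $x\in K$. In particular, $K$ is closed and convex.

The Attouch–Brezis sum rule [12] states that $\partial(f+h)=\partial f+\partial h$ for proper convex lower semicontinuous functions whenever $\mathbb R_+(\operatorname{dom}f-\operatorname{dom}h)$ is a closed subspace. Every $x\in\mathbf S$ minimizes $G_x+\iota_K$, so (H3) yields:
$$\text{every }x\in\mathbf S\text{ belongs to a test triple }(x,-p,p),\text{ for which }w=0. \tag{4}$$
We call such a $p$ a *multiplier* at $x$.

### 2.3 A Minty-type lemma

**Lemma 1** *A point $z\in C$ belongs to $\mathbf S$ if and only if $\langle w,z-x\rangle\le0$ for every test triple. In particular, $\mathbf S$ is closed and convex.*

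**Proof.** If $z\in\mathbf S$, then $\langle v,z-x\rangle\le G(x,z)\le-G(z,x)\le0$ and $\langle p,z-x\rangle\le0$.

Conversely, test with $x=\Pi_K(z)$, a fixed $v\in A^G(x)$ and $p=\tau(z-x)$. This gives $\tau\|z-x\|^2\le\langle v,x-z\rangle$ for every $\tau>0$, so $z=x\in K$.

We finish with Minty's segment argument. For $y\in K$ and $0<t<1$, test with $x_t=z+t(y-z)$, any $v_t\in A^G(x_t)$ and $p=0$. Then $\langle v_t,y-z\rangle\ge0$, so
$$G(x_t,y)\ge(1-t)\langle v_t,y-z\rangle\ge0.$$
Letting $t\downarrow0$ gives $G(z,y)\ge0$. ∎

*Remark 1* Upper hemicontinuity is not listed in (H1) of [1], but it underlies the use of resolvents and of Minty's lemma there. All our results remain true if it is replaced by the mere existence of the resolvents, since only the converse in Lemma 1 is affected.

In that case $I+A^G$ is onto, so the monotone operator $A^G$ is maximal, with domain $C$. A sum of maximally monotone operators $A_1,A_2$ is maximally monotone when $\mathbb R_+(\operatorname{dom}A_1-\operatorname{dom}A_2)$ is a closed subspace [13, Chapter 25]. Applied to $A^G+\mathcal N_K$, as in [1], this turns the inequalities of Lemma 1 into $0\in A^G(z)+\mathcal N_K(z)$, whence $z\in\mathbf S$.

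### 2.4 An auxiliary lemma

The following lemma is used only in Section 5. It is a two-step form of Xu's lemma [14]. A version for nonnegative sequences and $\delta_k\le1/2$ is quoted in [1, Lemma 8].

**Lemma 2** *Let $t_k,\delta_k\ge0$ satisfy $t_k+\delta_k\le1$, $\sum t_k=\infty$ and $\delta:=\sup\delta_k<1$. For a scalar or vector sequence $\xi$, write*
$$L_k\xi=(1-t_k-\delta_k)\xi_k+\delta_k\xi_{k-1}.$$
*Suppose that a real sequence $D$ satisfies $D_{k+1}\le L_kD+t_ks_k+\theta_k$ for large $k$, where $s_k\to0$ and $\theta_k\ge0$ is summable. Then $\limsup D_k\le0$.*

**Proof.** Fix $\eta>0$, and put $R_k=\sum_{j\ge k}\theta_j$ and $b_k=(D_k+R_k-\eta)^+$. For large $k$ we have $s_k+R_k\le\eta$. Since $R_k\le R_{k-1}$,
$$D_{k+1}+R_{k+1}-\eta\le L_kD+(1-t_k)(R_k-\eta)\le L_kb,$$
so $b_{k+1}\le L_kb$. Hence $M_k=\max\{b_k,b_{k-1}\}$ is eventually nonincreasing, and
$$b_{k+1}\le(1-t_k)M_k,\qquad b_{k+2}\le(1-\delta_{k+1})b_{k+1}+\delta_{k+1}b_k\le\big(1-(1-\delta)t_k\big)M_k.$$
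Thus $(1-\delta)t_kM_k\le M_k-M_{k+2}$, and $\sum t_kM_k<\infty$. This forces $M_k\to0$, so $\limsup D_k\le\eta$. ∎

## 3 The relaxed inertial proximal splitting algorithm

Let $r_k,\lambda_k>0$ and $\alpha_k,\beta_k,\mu_k,\gamma_k\in[0,1]$, with $\alpha_k+\beta_k+\mu_k=1$. Let $g:C\to C$ be a $\kappa$-contraction, $0\le\kappa<1$.

**Algorithm (RIPSA)** Choose $x_0,x_1\in C$, and for $k\ge1$ set
$$y_k=(1-\gamma_k)x_k+\gamma_kx_{k-1},\qquad u_k=J_{r_k}^G(y_k),\qquad z_k=J_{r_k}^{\lambda_kF}(u_k),$$
$$x_{k+1}=\alpha_kx_k+\beta_kz_k+\mu_kg(x_k).$$

For $x\in K$ and $p\in\mathcal N_K(x)$, define
$$e_k(x,p)=\sup_{y\in C}\{2\langle p,y-x\rangle+\lambda_kF(y,x)\}\in[0,+\infty].$$
Note that $e_k(x,0)=0$. Since $\sigma_K(p)=\langle p,x\rangle$, this is exactly the quantity
$$\lambda_k\Big[\mathcal F_F\big(x,\tfrac{2p}{\lambda_k}\big)-\sigma_K\big(\tfrac{2p}{\lambda_k}\big)\Big]$$
of [1], where $\mathcal F_F(x,q)=\sup_{y\in C}\{\langle q,y\rangle+F(y,x)\}$. The geometric condition appears there in two forms.

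- **(H4)** $\sum r_ke_k(x,p)<\infty$ for all $x\in\mathbf S$ and $p\in\mathcal N_K(x)$.
- **(H4′)** $\sum r_ke_k(x,p)<\infty$ for all $x\in K$ and $p\in\mathcal N_K(x)$.

The statement of [1, Theorem 1] refers to (H4), while Step 2 of its proof uses (H4′).

Our control lemma is a reduced form of [4, Lemma 3] and [1, Lemma 10].

**Lemma 3** *For a test triple $(x,v,p)$, put $a_k=\|x_k-x\|^2$ and $\theta_k=r_ke_k(x,p)+2r_k^2\|v\|^2$. Then*
$$(1+\rho r_k)\|z_k-x\|^2+\tfrac12\|z_k-u_k\|^2+2r_k\langle w,z_k-x\rangle\le(1-\gamma_k)a_k+\gamma_ka_{k-1}+\theta_k. \tag{5}$$

**Proof.** We have $G(u_k,x)\le\langle v,x-u_k\rangle-\frac\rho2\|u_k-x\|^2$. Applying (2) to the two resolvents therefore gives
$$(1+\rho r_k)\|u_k-x\|^2\le\|y_k-x\|^2+2r_k\langle v,x-u_k\rangle,$$
$$\|z_k-x\|^2+\|z_k-u_k\|^2\le\|u_k-x\|^2+2r_k\lambda_kF(z_k,x).$$
Since $F(z_k,x)\le0$, the second line gives $\|z_k-x\|\le\|u_k-x\|$. Add the two lines and use this bound together with
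$$\begin{aligned}
2\lambda_kF(z_k,x)&\le\lambda_kF(z_k,x)\le e_k(x,p)-2\langle p,z_k-x\rangle,\\
2r_k\langle v,z_k-u_k\rangle&\le\tfrac12\|z_k-u_k\|^2+2r_k^2\|v\|^2,\\
\|y_k-x\|^2&\le(1-\gamma_k)a_k+\gamma_ka_{k-1}.
\end{aligned}$$
The result is (5). ∎

## 4 Weak convergence of the algorithm

Set $\sigma_n=\sum_{k=1}^nr_k$ and $\tilde x_n=\sigma_n^{-1}\sum_{k=1}^nr_kx_k$. The energy used below is of the kind familiar from inertial methods [15], and Step 3 adapts Opial's uniqueness argument [16] to it.

**Theorem 1** *Let $\beta_k=1$, so that $x_{k+1}=z_k$. Suppose that $\{\gamma_k\}\subset[0,1]$ is monotone, $\{r_k\}$ is nonincreasing, $\sum r_k=\infty$ and $\sum r_k^2<\infty$. Assume either*

*(a) condition (H4′), or*

*(b) condition (H4) and $\liminf\lambda_kr_k>0$.*

*Then $\{\tilde x_n\}$ converges weakly to a point of $\mathbf S$.*

**Proof.** We first assume (a), so that $\{\theta_k\}$ is summable for every test triple.

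**Step 1. Boundedness and energy.** For a triple as in (4), inequality (5) gives
$$\max\{a_{k+1},a_k\}\le\max\{a_k,a_{k-1}\}+\theta_k,$$
so $\{x_k\}$ is bounded. For any test triple, put $E_k(x)=a_k+\gamma_ka_{k-1}$. Then (5) yields
$$E_{k+1}(x)+\tfrac12\|x_{k+1}-u_k\|^2+2r_k\langle w,x_{k+1}-x\rangle\le E_k(x)+\theta_k', \tag{6}$$
where $\theta'_k=\theta_k+|\gamma_{k+1}-\gamma_k|a_k$ is summable. Moreover, since $\{r_k\}$ is nonincreasing, summation by parts gives, for either sign,
$$\Big\|\frac1{\sigma_n}\sum_{k=1}^nr_kx_{k\pm1}-\tilde x_n\Big\|\le\frac{2r_1\sup_k\|x_k\|}{\sigma_n}\to0. \tag{7}$$

**Step 2. Cluster points are solutions.** Sum (6), divide by $\sigma_n$ and use (7). We obtain $\limsup\langle w,\tilde x_n-x\rangle\le0$ for every test triple. By Lemma 1, every weak cluster point of $\{\tilde x_n\}$ lies in $\mathbf S$.

**Step 3. There is only one cluster point.** Let $x,x'\in\mathbf S$ be weak cluster points of $\{\tilde x_n\}$, and let $\gamma=\lim\gamma_k$. By (4) and (6), the nonnegative sequence $E_k(x)+\sum_{j\ge k}\theta_j'$ is nonincreasing. Hence $E_k(x)$ converges, and so does $E_k(x')$. Since
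$$E_k(x)-E_k(x')=2\langle x_k+\gamma_kx_{k-1},x'-x\rangle+(1+\gamma_k)(\|x\|^2-\|x'\|^2),$$
the sequence $\langle x_k+\gamma x_{k-1},x'-x\rangle$ converges. By averaging and (7), so does $(1+\gamma)\langle\tilde x_n,x'-x\rangle$. Comparing its limits along the two subsequences gives $\langle x,x'-x\rangle=\langle x',x'-x\rangle$, that is, $x=x'$. This proves case (a).

**Case (b).** Now $\{\theta_k\}$ is summable when $x\in\mathbf S$ or $p=0$, so only Step 2 needs a change. By (4) and (6), $x_{k+1}-u_k\to0$. For $y\in C$, monotonicity and (1) give
$$F(y,x_{k+1})\le\frac{\langle y-x_{k+1},x_{k+1}-u_k\rangle}{r_k\lambda_k}\to0.$$
By convexity and lower semicontinuity, every weak cluster point $z$ of $\{\tilde x_n\}$ satisfies $F(y,z)\le0$. Thus $z\in K$ by (3), and $\langle p,z-x\rangle\le0$ for every test triple. The argument of Step 2 for the triple $(x,v,0)$ gives $\langle v,z-x\rangle\le0$. Lemma 1 again yields $z\in\mathbf S$. ∎

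## 5 Strong convergence of the algorithm

### 5.1 Strongly monotone bifunctions

If $\rho>0$, any $x,x'\in\mathbf S$ satisfy $0\le G(x,x')+G(x',x)\le-\frac\rho2\|x-x'\|^2$. Hence $\mathbf S=\{\bar x\}$.

**Theorem 2** *Let $\rho>0$ and $\beta_k=1$. Suppose that $\sup\gamma_k<1$, $r_k\to0$, $\sum r_k=\infty$, and $e_k(\bar x,p)\to0$ for some multiplier $p$ at $\bar x$. Then $x_k\to\bar x$ strongly.*

**Proof.** Divide (5), for the triple $(\bar x,-p,p)$, by $1+\rho r_k$. For large $k$ we obtain $a_{k+1}\le L_ka+t_ks_k$, with
$$t_k=\frac{\rho r_k}{1+\rho r_k},\qquad\delta_k=\frac{\gamma_k}{1+\rho r_k},\qquad s_k=\frac{e_k(\bar x,p)+2r_k\|p\|^2}{\rho}\to0.$$
Lemma 2 gives $a_k\to0$. ∎

This contains [1, Theorem 2], which also requires $\gamma_k\le1/2$ and $\sum r_k^2<\infty$.

### 5.2 Merely monotone bifunctions

By Lemma 1, $\Pi_{\mathbf S}\circ g$ is a well-defined contraction of $C$. Let $\bar x$ be its fixed point and put $q=g(\bar x)-\bar x$, so that
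$$\langle q,z-\bar x\rangle\le0\quad\text{for all }z\in\mathbf S. \tag{8}$$

**Theorem 3** *Assume (H4′), and suppose that $\beta_k>0$ and*
$$\sum r_k^2<\infty,\qquad\sum\mu_k=\infty,\qquad\sup\beta_k\gamma_k<1,\qquad\frac{\mu_k}{\beta_kr_k}\ \text{ is nonincreasing with limit }0.$$
*Then $x_k\to\bar x$ strongly.*

The usual Halpern argument applies (8) to cluster points of the iterates. We apply it to cluster points of suitable averages, which Lemma 1 identifies directly. Averaging of a different kind, through Banach limits, was used for Halpern's iteration in [17].

**Proof.** Define $L_k$ with $t_k=(1-\kappa)\mu_k$ and $\delta_k=\beta_k\gamma_k$; these satisfy the assumptions of Lemma 2. For any test triple, multiply (5) by $\beta_k$ and add $(\alpha_k+\kappa\mu_k)a_k$ to obtain
$$(\alpha_k+\kappa\mu_k)a_k+\beta_k\|z_k-x\|^2+2\beta_kr_k\langle w,z_k-x\rangle\le L_ka+\theta_k, \tag{9}$$
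where $\{\theta_k\}$ is summable. The variance identity for the convex combination defining $x_{k+1}$ gives
$$a_{k+1}+\beta_k\|z_k-x_{k+1}\|^2\le\alpha_ka_k+\beta_k\|z_k-x\|^2+\mu_k\|g(x_k)-x\|^2. \tag{10}$$

**Step 1. Boundedness.** Take $x=\bar x$ and $w=0$, and put $R=\|q\|^2/(1-\kappa)^2$. Then
$$\|g(x_k)-\bar x\|^2\le\big(\kappa\sqrt{a_k}+\|q\|\big)^2\le\kappa a_k+(1-\kappa)R.$$
By (9) and (10), $a_{k+1}-R\le L_k(a-R)+\theta_k$. Lemma 2 gives $\limsup a_k\le R$.

**Step 2. Cluster points of the averages.** Define
$$m_0=m_1=x_1,\qquad m_{k+1}=L_km+t_kx_{k+1}.$$
These are convex combinations of iterates, so they form a bounded sequence in $C$. Fix any test triple. Combining (9), (10) and
$$2r_k\langle w,x_{k+1}-z_k\rangle\le\|x_{k+1}-z_k\|^2+r_k^2\|w\|^2,$$
we get
$$a_{k+1}+2\beta_kr_k\langle w,x_{k+1}-x\rangle\le L_ka+Mt_k+\theta_k+r_k^2\|w\|^2, \tag{11}$$
where $M=\sup_k\|g(x_k)-x\|^2/(1-\kappa)<\infty$. Put
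$$\varepsilon_k=\frac{t_k}{2\beta_kr_k},\qquad W_k=\langle w,m_k-x\rangle+\varepsilon_ka_k.$$
Multiply (11) by $\varepsilon_k$. Since $\varepsilon_{k+1}\le\varepsilon_k\le\varepsilon_{k-1}$ and $a_j\ge0$, we find, for $k\ge2$,
$$W_{k+1}\le L_kW+M\varepsilon_kt_k+\varepsilon_1\big(\theta_k+r_k^2\|w\|^2\big).$$
As $\varepsilon_k\to0$, Lemma 2 gives $\limsup\langle w,m_k-x\rangle\le0$. By Lemma 1, all weak cluster points of $\{m_k\}$ lie in $\mathbf S$. Hence (8) yields
$$\limsup\langle q,m_k-\bar x\rangle\le0. \tag{12}$$

**Step 3. Strong convergence.** Take again $x=\bar x$ and $w=0$. We have
$$x_{k+1}-\bar x-\mu_kq=\alpha_k(x_k-\bar x)+\beta_k(z_k-\bar x)+\mu_k\big(g(x_k)-g(\bar x)\big).$$
Convexity of $\|\cdot\|^2$, the bound $\kappa^2\le\kappa$ and (9) give
$$a_{k+1}-2\mu_k\langle q,x_{k+1}-\bar x\rangle\le\|x_{k+1}-\bar x-\mu_kq\|^2\le L_ka+\theta_k.$$
Thus $D_k=a_k-\frac2{1-\kappa}\langle q,m_k-\bar x\rangle$ satisfies $D_{k+1}\le L_kD+\theta_k$. Lemma 2 gives $\limsup D_k\le0$, and (12) then gives $a_k\to0$. ∎

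## 6 Comments on Particular Cases

### 6.1 Admissible parameters

Suppose that, for some $c>0$, we have $F(y,x)\le-c\,d(y,K)^2$ for all $x\in K$ and $y\in C$. This holds for $F(x,y)=\varphi(y)-\varphi(x)$ when $\varphi\ge\min_C\varphi+c\,d(\cdot,K)^2$. Since $\langle p,y-x\rangle\le\|p\|\,d(y,K)$ for $p\in\mathcal N_K(x)$, we get
$$e_k(x,p)\le\frac{\|p\|^2}{c\lambda_k}.$$
So (H4′) follows from $\sum r_k/\lambda_k<\infty$. For instance, Theorem 3 applies with arbitrary $\gamma_k\in[0,1]$ and
$$r_k=k^{-2/3},\qquad\lambda_k=k,\qquad\beta_k=\tfrac12,\qquad\mu_k=\tfrac1{2k},\qquad\alpha_k=\tfrac12-\tfrac1{2k}.$$

### 6.2 Counterexamples

In each example $\gamma_k=0$, $\mathbf S=\{0\}$, and (H1)–(H3) hold.

**Example 1 (the non-ergodic assertion of [1, Theorem 1] is false).** We use the classical rotation example; see [18] for background. Let $C=\mathcal H=\mathbb R^2\cong\mathbb C$, $F=0$ and $G(x,y)=\langle ix,y-x\rangle$. All normal cones of $K=\mathcal H$ are trivial, so (H4′) holds. Take $\beta_k=1$, $r_k=1/k$ and $\lambda_k=k$, so that $\lambda_kr_k=1$. From $x_0=x_1=1$ we get $x_{k+1}=x_k/(1+i/k)$, and
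$$|x_k|\to\prod_{j\ge1}(1+j^{-2})^{-1/2}>0.$$
Every hypothesis of that theorem holds, but $\{x_k\}$ does not converge to the only solution.

**Example 2 ((H4) alone does not give ergodic convergence to a solution).** Let $C=\mathbb R\times[0,\infty)$ and $\nu=(0,1)$, and let $K$ be the closed unit disc centred at $\nu$. Put
$$F(x,y)=d(y,K)-d(x,K),\qquad G(x,y)=\langle\nu,y-x\rangle.$$
Then $\mathbf S_F=K$, $\mathbb R_+(C-K)=\mathbb R^2$ and $\mathcal N_K(0)=-\mathbb R_+\nu$. For $p\in\mathcal N_K(0)$, both terms defining $e_k(0,p)$ are nonpositive on $C$. Hence $e_k(0,p)=0$, and (H4) holds for any parameters.

Take $\beta_k=1$, $r_k=\lambda_k=1/k$ and $x_0=x_1=(3,0)$. The map $J_r^G(y)=\Pi_C(y-r\nu)$ preserves the first coordinate. By (1),
$$\|z_k-u_k\|^2\le k^{-2}F(z_k,u_k)\le k^{-2}\|z_k-u_k\|.$$
The first coordinate of every $x_k$, and so of every $\tilde x_n$, is therefore at least $3-\pi^2/6>1$. The averages do not even approach $K$.

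**Example 3 (deleting $\lim\alpha_k<1$ does not repair [1, Theorem 3]).** Let $C=\mathbb R$, $F=0$, $G(x,y)=x(y-x)$ and $g\equiv1$. Take $r_k=1$, $\lambda_k=k$ and $\beta_k=\mu_k=1/(k+2)$. Here $p=0$, so the quantities $\omega_k$ of [1] vanish, and all the other hypotheses of that theorem hold. Since $J_1^G(y)=y/2$, the constant sequence $x_k=2/3\notin\mathbf S$ is an orbit of (RIPSA). This example also shows that $\mu_k/(\beta_kr_k)\to0$ cannot simply be replaced by the remaining conditions of [1].

## 7 Conclusion and Perspectives

All three convergence results for (RIPSA) follow from inequality (5). Summing it gives ergodic convergence, and strong monotonicity turns it into a contracting recursion. In the presence of a contraction, averaging it with the weights of that recursion gives strong convergence without a central path.

Example 1 shows that, without the contraction, convergence of the iterates themselves requires more than monotonicity of $G$. We have not determined the weakest additional assumption. It would also be natural to try the averaging argument of Theorem 3 on forward–backward penalty schemes such as that of [10].

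## References

1. Z. Mazgouri, H. Riahi, M. Théra, Weak and strong convergence of a relaxed inertial proximal splitting algorithm for solving hierarchical equilibrium problems, arXiv:2509.23817 (2025).
2. G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *J. Math. Anal. Appl.* 72 (1979), 383–390.
3. H. Attouch, M.-O. Czarnecki, J. Peypouquet, Prox-penalization and splitting methods for constrained variational problems, *SIAM J. Optim.* 21 (2011), 149–173.
4. S. Banert, R. I. Boţ, Backward penalty schemes for monotone inclusion problems, *J. Optim. Theory Appl.* 166 (2015), 930–948. Numbering as in arXiv:1407.0258.
5. Z. Chbani, H. Riahi, Weak and strong convergence of prox-penalization and splitting algorithms for bilevel equilibrium problems, *Numer. Algebra Control Optim.* 3 (2013), 353–366.
6. A. Balhag, Z. Mazgouri, H. Riahi, M. Théra, An inertial proximal splitting algorithm for hierarchical bilevel equilibria in Hilbert spaces, arXiv:2502.20999 (2025).
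7. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967), 957–961.
8. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.* 241 (2000), 46–55.
9. R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, *J. Differential Equations* 245 (2008), 3753–3763.
10. S. Qu, M. Staudigl, J. Peypouquet, Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization, arXiv:2607.09495 (2026).
11. E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student* 63 (1994), 123–145.
12. H. Attouch, H. Brezis, Duality for the sum of convex functions in general Banach spaces, in *Aspects of Mathematics and its Applications*, North-Holland, 1986, 125–133.
13. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
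14. H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* 66 (2002), 240–256.
15. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.* 9 (2001), 3–11.
16. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* 73 (1967), 591–597.
17. N. Shioji, W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, *Proc. Amer. Math. Soc.* 125 (1997), 3641–3645.
18. J. Peypouquet, S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, *J. Convex Anal.* 17 (2010), 1113–1163.
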